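# The Price of Short Counterexamples for Mealy Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counterexamples met in the inference and testing of Mealy machines are often much longer than necessary. We ask how many output queries it takes to turn a counterexample of length $m$ into one of a prescribed length $\ell$. The answer depends on the number $k$ of inputs and on a dimension $r$, which is less than the total number of states of the black box and the conjecture. For $m$ polynomial in $r$, the optimal expected number of queries is $\Theta(k^\ell)$ up to $\ell=r/2$, then $\Theta((2\ell-r+1)^2k^{r-\ell})$ up to $\ell=r$, and then $\Theta(r^2/(\ell-r+1))$ up to $\ell=r+r/\log^2r$. Length $2r$ is reached with $O(r\log r\log m)$ queries whatever the number of inputs, whereas the route through the best learning algorithms takes $O(kr^2+r\log m)$.

## 1 Introduction

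Automata learning builds a model of a black box by testing it. In Angluin's setting [1], the learner proposes a conjecture, and an oracle refutes it with a counterexample. In practice the oracle is a test generator, and its counterexamples may be long walks through a small machine.

Shahbaz and Groz [2] designed their algorithm $L_M{}^+$ for Mealy machines with this situation in mind. They justify it by two observations: real systems have many more inputs than states, and short, or "smart", counterexamples are hard to obtain. Their algorithm therefore limits the damage done by a long counterexample.

In this paper, we ask what a smart counterexample costs once an arbitrary one is at hand. If the black box has $n$ states and the conjecture has $h$ states, there is a counterexample of length at most $n+h-1$ [3]. We show that this classical bound is also a threshold for the cost. At the bound, the cost is quadratic and independent of the number of inputs. A tolerance of $t$ extra symbols divides the cost by $t+1$, until it is nearly linear. Each symbol demanded below the bound multiplies the cost by about the number of inputs, until half of the bound is reached. We prove lower bounds that match in each of these ranges.

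Section 2 reviews the existing methods. Section 3 defines the problem and summarizes the results. Sections 4 and 5 present the algorithms for targets above and below the threshold. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Overview of the Existing Methods

Let $k$ be the number of inputs and $m$ the length of the counterexample. The algorithm $L_M{}^+$ asks $O(k^2n+kmn^2)$ output queries [2]. Rivest and Schapire [4] extract one useful suffix from a counterexample by binary search; see [5] for variants. This leads to the bound $O(kn^2+n\log m)$ of TTT [6] and $L^\#$ [7]. The extracted suffix may be almost as long as the counterexample.

A learner can nevertheless be used to shorten a counterexample $\nu$ for a conjecture $H$. We answer its equivalence queries by $\nu$ as long as $\nu$ refutes its own conjecture $H'$. Otherwise we test a shortest string that separates $H'$ from $H$. This string refutes either $H'$, and learning continues, or $H$, and we stop. Thus length $n+h-1$ costs $O(kn^2+n\log m)$ queries. If $H'$ is also tested by the W-method [8, 9], a smaller target $\ell$ costs $O(n^2k^{n+h-1-\ell}+n\log m)$. We have not seen these two consequences stated, but we regard them as the state of the art.

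In software testing, delta debugging [10] uses $O(m^2)$ tests to reach a string from which no single symbol can be removed. Recent reducers have the same worst case [11]. This guarantee does not bound the length: if the failures are the strings that begin with some $a^{2j}b$, then every $a^{2j}b$ satisfies it. Other methods remove cycles of a specification [12] or use the internal state of a simulated circuit [13], and are evaluated experimentally. We know of no earlier determination of the query cost as a function of the target length.

## 3 From Processing to Shortening

We consider complete deterministic Mealy machines over an input set $I$ of size $k$. The black box $\mathcal M$ has $n$ states, and the known conjecture $H$ has $h$ states. An *output query* resets $\mathcal M$, applies a string, and returns the whole output string. A *counterexample* is a string on which $\mathcal M$ and $H$ give different output strings.

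We identify the outputs with distinct rational numbers. For $w\in I^+$, let $f(w)$ be the last output of $\mathcal M$ on $w$ minus the last output of $H$, and let $f(\epsilon)=0$. We call $w$ a *witness* if $f(w)\ne0$. A string is a counterexample exactly when one of its prefixes is a witness. After querying a counterexample, we can *trim* it to its shortest such prefix.

**Definition 1.** *For $x\in I^*$, let $[x]$ be the function $y\mapsto f(xy)$ on $I^+$. The* dimension *of the pair $(\mathcal M,H)$ is the dimension of the vector space $V$ spanned by all the $[x]$.*

For a state $p$ of either machine, let $g_p(y)$ be the last output produced from $p$ on $y$. Every $[x]$ is a difference $g_p-g_q$. The differences of $s$ vectors span a space of dimension at most $s-1$, and equivalent states give the same vector. This proves the following.

**Lemma 1.** *The dimension is at most $n+h-1$. It is at most $n+h-2$ if some state of $\mathcal M$ is equivalent to some state of $H$, for instance if they have a common sink.*

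From now on, $r$ is an upper bound on the dimension. We assume $k,r\ge2$ and $1\le\ell<m$. All implied constants are absolute, except in statements that assume $m$ polynomial or linear in $r$.

**Definition 2.** *A* shortening algorithm *receives $H$, $r$, $\ell$ and a counterexample $\nu$ of length at most $m$. It may toss coins and ask arbitrary output queries. It succeeds when it asks a query that is a counterexample of length at most $\ell$. We denote by $C(\ell)$ the least worst-case expected number of queries until success, over the pairs of dimension at most $r$ that have such a counterexample.*

Our contribution is to determine $C(\ell)$. Table 1 defines a function $\Phi$. We prove that $C(\ell)=O(\Phi(\ell)+r\log r\log m)$ for every $\ell$, and that $C(\ell)=\Omega(\Phi(\ell))$ for every $\ell\le 1.1\,r$.

**Table 1.** The price $\Phi(\ell)$ of a counterexample of length at most $\ell$

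| Target | $\Phi(\ell)$ | Method |
|---|---|---|
| $\ell\le r/2$ | $k^\ell$ | enumeration |
| $r/2<\ell<r$ | $(2\ell-r+1)^2\,k^{r-\ell}$ | replacement of factors |
| $\ell\ge r$ | $r^2/(\ell-r+1)$ | random deletion of factors |

The main gain over Section 2 is in the last row, where the factor $k$ disappears and the cost becomes subquadratic. In the middle row, the exponent is within reach of the W-method. What we add there is the exact polynomial factor, the validity for the dimension, and the matching lower bound.

The upper bounds hold with $r=n+h-1$. The hard instances have $h=1$ and $n\le r+1$. In terms of states alone, the upper and lower bounds therefore refer to values of $r$ that differ by one.

## 4 Shortening by Deletion

Let $w$ be a witness of length $N$. For $0\le i\le N$, we write $w=x_iy_i$ with $|x_i|=i$.

### 4.1 The Deletion Graph

**Definition 3.** *The* deletion graph *of $w$ has the vertices $0,\dots,N-1$. A pair $i<j$ is an edge if $x_iy_j$ is a counterexample. The* span *of the pair is $j-i$.*

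That a long witness has at least one edge is the cancellation property of rational series [14]. We need many edges, and we get them from a familiar density argument for matrices of low rank (compare [15]).

Let $i_1<\dots<i_s$ be an independent set. The matrix with entries $f(x_{i_a}y_{i_b})$ vanishes for $a<b$ and has $f(w)\neq0$ on its diagonal. Hence the vectors $[x_{i_a}]$ are linearly independent, and $s\le r$. By Turán's theorem [16], a graph with $N$ vertices and $E$ edges has an independent set of size at least $N^2/(N+2E)$. So $N^2/(N+2E)\le r$. $\square$

**Lemma 2.** *The deletion graph has at least $N(N-r)/(2r)$ edges. In particular, a shortest counterexample has length at most $r$.*

### 4.2 The Algorithm DELETE

The spans of the edges are unknown. If a pair is drawn with probability inversely proportional to its span, then every edge contributes equally to the expected deleted length. Harmonic distributions serve a similar purpose in small-world routing [17] and in blind search [18]. Near the threshold, edges are scarce and the length of a long deletion is mostly wasted, so we also draw uniform pairs.

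The algorithm keeps a witness $w$ of current length $N$, a reference length $N_0$ and a counter $\tau$. It starts with the trimmed $\nu$, with $N_0=N$ and with $\tau=0$. While $N>\ell$, it repeats the following step.

1. Increase $\tau$ by one.
2. With probability $1/2$, draw a pair $0\le i<j<N$ uniformly. Otherwise, draw it with probability proportional to $1/\max(j-i,\,N/\tau)$.
3. Query $x_iy_j$. If it is a counterexample, trim it and make it the new $w$.
4. If $N\le N_0/2$, begin a new *epoch* by setting $N_0=N$ and $\tau=0$.

The string $w$ is always a witness and a subsequence of $\nu$. The algorithm uses neither $r$ nor the set $I$.

### 4.3 Complexity

Let $\ell=r+t$ with $t\ge0$, and let $Z$ be the sum of the weights in step 2. At most $N$ pairs have a given span. Moreover,
$$\sum_{d=1}^{N-1}\frac1{\max(d,N/\tau)}\le\int_0^N\frac{dx}{\max(x,N/\tau)}=1+\ln\tau,$$
and the same sum is at most $1+\ln N$. Hence $Z\le N(1+\ln\min(\tau,N))$.

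**Epochs with $N_0>4r$.** At each step of such an epoch we have $N>N_0/2>2r$, so Lemma 2 gives at least $N^2/(4r)$ edges. Suppose $\tau\ge8r$. At most $N^2/\tau\le N^2/(8r)$ pairs have span less than $N/\tau$. So at least $N^2/(8r)$ edges have a span $d\ge N/\tau$. Such an edge is drawn with probability at least $1/(2dZ)$, and it then decreases $N$ by at least $d$. The expected decrease in the step is therefore at least
$$\frac{N^2}{16rZ}\ge\frac{N_0}{32r(1+\ln\tau)}.$$

Suppose that the epoch is unfinished after $T\ge8r$ steps. Let $p$ be the conditional probability that it is still unfinished after $2T$ steps. Each of the $T$ steps in between is executed with probability at least $p$, and their total decrease is at most $N_0$. Thus
$$p\le \frac{32r(1+\ln 2T)}{T}.$$
There is an integer $T_0=O(r\log r)$ such that this is at most $1/4$ for all $T\ge T_0$. The expected length of the epoch is then at most $T_0+\sum_{j\ge0}4^{-j}2^jT_0=3T_0$. Since $N_0$ halves from one epoch to the next, there are at most $\log_2(2m/(t+1))$ epochs.

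**Epochs with $N_0\le4r$.** At most two such epochs occur while $N>r$. So at most $8r$ of their steps have $\tau<N$, and we count these separately. In every other step, a pair of span $d$ is drawn with probability at least
$$\pi_d=\frac1{N^2}+\frac1{2dN(1+\ln N)}.$$

For $u=t+1,\,2(t+1),\,4(t+1),\dots$, let *phase* $u$ consist of the steps that start with $u\le N-r<2u$. The *gain* of a step in this phase is the minimum of $u$ and the decrease of $N$. The gains of a phase sum to less than $2u$, because all steps but the last decrease $N$ by less than $u$ in total.

In phase $u$, Lemma 2 gives at least $u/2$ edges. Since $N\le4r$, an edge of span $d$ contributes to the expected gain at least
$$\pi_d\min(d,u)\ \ge\ \eta_u:=\min\Big(\frac u{16r^2},\ \frac1{8r(1+\ln4r)}\Big).$$
Each of these steps thus has conditional expected gain at least $u\eta_u/2$. Their expected number in the phase is at most $4/\eta_u=O(r^2/u+r\log r)$. It remains to sum over the values $u\le m$. $\square$

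**Theorem 1.** *For every $t\ge0$ with $r+t<m$, DELETE reaches a counterexample of length at most $r+t$ after an expected number of output queries that is*
$$O\Big(\frac{r^2}{t+1}+r\log r\,\log\frac{2m}{t+1}\Big).$$

### 4.4 Example

The running example of [2] has $n=4$, $h=2$ and $\nu=ababbaa$. With $r=5$, Lemma 2 promises at least two edges. The pairs $\{0,2\}$ and $\{0,4\}$ are edges, and they give the counterexamples $abbaa$ and $baa$. The first is an edge although $\mathcal M$ is in different states after $\epsilon$ and $ab$. The pair $\{0,5\}$ is not an edge although it delimits a cycle of the conjecture. Lemma 2 thus counts something other than cycles. This is why it applies from length $n+h$ on, while a cycle of both machines is guaranteed only beyond length $nh$.

## 5 Shortening by Replacement

### 5.1 The Algorithm REPLACE

A witness of length $N\le r$ may admit no deletion even though a shorter counterexample exists. We then replace a factor by a short string.

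**Definition 4.** *The* neighbours *of a witness $w$ of length $N\le r$ are the strings $x_izy_j$ with $0\le i<j\le N$, $|z|<j-i$ and $|z|\le r-N+1$.*

REPLACE first calls DELETE to obtain $N\le r$. It then queries the neighbours of $w$. When one of them is a counterexample, the algorithm trims it and continues with this shorter witness. It stops when $N\le\ell$ or when no neighbour is a counterexample.

### 5.2 Correctness

Suppose that no neighbour of $w$ is a counterexample. We show that $w$ is a shortest counterexample. The idea is that of the W-method [8, 9], with the prefixes and suffixes of $w$ in place of a specification.

Let $g=r-N$. We prove by induction on $s=|z|$ that
$$f(x_izy_j)=0\qquad\text{whenever } i+|z|<j\le N. \tag{1}$$
The case $i=0$, $j=N$ of (1) says that no witness is shorter than $w$.

For $s\le g+1$, statement (1) follows from the assumption. The case $s=0$ shows, as in Section 4.1, that $[x_0],\dots,[x_{N-1}]$ are linearly independent. So the quotient of $V$ by their span has dimension at most $g$.

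Now let $z=z_1\cdots z_s$ with $s\ge g+2$ and $i+s<j\le N$. Put $v_c=[x_iz_1\cdots z_c]$. The vectors $v_1,\dots,v_{g+1}$ are dependent in the quotient. Hence, for some $c$ with $1\le c\le g+1$,
$$v_c=\sum_{1\le b<c}\alpha_bv_b+\sum_{0\le p<N}\beta_p[x_p]. \tag{2}$$

We claim that $\beta_p=0$ for $p>i+c$. Otherwise, take the largest $p$ with $\beta_p\ne0$, and evaluate (2) at $y_p$. The assumed cases of (1) give $v_b(y_p)=0$ for all $b\le c$, and $[x_{p'}](y_p)=0$ for all $p'<p$. This leaves $\beta_pf(w)=0$, a contradiction.

Let $z'=z_{c+1}\cdots z_s$, which is not empty. Evaluating (2) at $z'y_j$ gives
$$f(x_izy_j)=\sum_{1\le b<c}\alpha_bf(x_i\,z_1\cdots z_bz'\,y_j)+\sum_{p\le i+c}\beta_pf(x_p\,z'\,y_j).$$
On the right, every middle string is shorter than $z$. Every term also meets the condition of (1), since $i+b+|z'|<j$ and $p+|z'|\le i+s<j$. So all the terms vanish by induction. $\square$

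**Theorem 2.** *A witness of length at most $r$ is a shortest counterexample if and only if none of its neighbours is a counterexample.*

### 5.3 Complexity

Let $s=\min(r-N+1,\,N-1)$ be the largest possible length of $z$. For $|z|=c$, there are at most $(N-c)^2$ choices of $i$ and $j$. The number of neighbours is therefore at most
$$\sum_{c=0}^s(N-c)^2k^c\le(N-s)^2k^s\sum_{b\ge0}(1+b)^22^{-b}=12\,\Phi(N-1).$$
Each length $N$ is treated at most once.

Let $r/2<\ell<r$. For $\ell+b<r$, we have $\Phi(\ell+b)\le(1+2b)^22^{-b}\Phi(\ell)$. So the replacements cost $O(\Phi(\ell))$ in total. Also $\Phi(\ell)=\Omega(r^2)$: its first factor is at least $r^2/4$ if $r-\ell\le r/4$, and its second factor is at least $2^{r/4}$ otherwise. This absorbs the term $r^2$ in the cost of DELETE.

For $\ell\le r/2$, we simply query all $k^\ell$ strings of length $\ell$.

Finally, if REPLACE runs until no neighbour is a counterexample, its replacements cost at most $12\sum_{\ell=0}^{r-1}\Phi(\ell)$. The terms with $\ell\le r/2$ sum to at most $2k^{\lfloor r/2\rfloor}$. The others sum to $O(\Phi(\lfloor r/2\rfloor+1))=O(k^{\lfloor r/2\rfloor})$. Together with Theorem 1, this gives all the upper bounds. $\square$

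**Theorem 3.** *For every $\ell$, we have $C(\ell)=O(\Phi(\ell)+r\log r\log m)$. For $\ell\le r/2$, we have $C(\ell)\le k^\ell$. A shortest counterexample can be found with $O(k^{\lfloor r/2\rfloor}+r\log r\log m)$ expected output queries.*

## 6 Lower Bounds

### 6.1 Chain Machines

In this section, $H$ has one state and always outputs $0$. Every black box has a sink that always outputs $0$. By Lemma 1, the dimension is at most the number of its other states.

**Definition 5.** *The* chain machine *of $\nu=a_1\cdots a_N$ has a sink and the positions $0,\dots,N-1$ as states, and it starts at $0$. The* own letter *of position $p$ is $a_{p+1}$. It leads to $p+1$ with output $0$ if $p<N-1$, and to the sink with output $1$ if $p=N-1$. All other transitions lead to the sink with output $0$.*

Positions with different own letters can be *merged* into one state that has the outgoing transitions of each. We still view a run as moving along the positions. When it reads the own letter of a position merged with the current one, it first *jumps* to that position. The string $\nu$ remains a counterexample.

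By Markov's inequality, an algorithm with expected cost $C$ succeeds within $2C$ queries with probability at least $1/2$. Let $|\nu|>\ell$, and run the algorithm against the chain machine, where it cannot succeed. It can succeed within $2C$ queries on another machine only if that machine answers one of the first $2C$ queries of this run differently. A union bound gives the following.

**Lemma 3.** *Let $\ell<|\nu|\le m$. Consider a random black box that is admissible in Definition 2 and has $\nu$ as a counterexample. If it answers each fixed string differently from the chain machine with probability at most $\varepsilon$, then $C(\ell)\ge1/(4\varepsilon)$.*

### 6.2 Targets Below $r$

We hide a combination lock, as in [3, 8], in the chain machine of $\nu=a^\ell b$.

Let $r/2<\ell<r$ and $s=r-\ell$. Choose positions $i,j$ with $i+s<j\le\ell$, and a string $z\in I^s$ that does not begin with $a$. Add a path labelled $z$ from $i$ to $j$ through $s-1$ new states, with outputs $0$. The other transitions of the new states lead to the sink with output $0$. The machine has $r$ states besides the sink, and the new witness $a^iza^{\ell-j}b$ has length at most $\ell$.

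A string is answered differently from the chain machine only if this witness is a prefix of it. The string then determines $i$, $z$ and $j$, in that order. The number of choices is
$$\tfrac12(\ell-s)(\ell-s+1)(k-1)k^{s-1}\ \ge\ \Phi(\ell)/8 .$$
Lemma 3, applied to a uniform choice, gives $C(\ell)=\Omega(\Phi(\ell))$.

For $\ell\le r/2$, take $z\in I^\ell$ not beginning with $a$. Let its path lead from position $0$ to the sink, with last output $1$. There are $2\ell\le r$ states besides the sink and at least $k^\ell/2$ choices of $z$. The same argument applies.

### 6.3 Targets Above $r$

Let $\ell=r+t$ with $0\le t\le r/10$. We may assume $r\ge40$, since $C(\ell)\ge1$. Put
$$u=t+1,\qquad N=r+u,\qquad K=\lfloor (N-2)/2\rfloor,\qquad \nu=a^Kb^{N-1-K}a .$$
The *$a$-side* consists of the positions $0,\dots,K-1$, and its *end* is $K$. The *$b$-side* consists of $K+1,\dots,N-2$, and its end is $N-1$. Choose a uniformly random matching of $u$ pairs between the two sides, and merge each pair. This leaves $r$ states besides the sink. Each side has at least $K$ positions, and $D=K-u$ satisfies $D\ge r/4\ge2u$.

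Fix a string, and reveal the matching only as its run requires. The answer differs from that of the chain machine only if the run makes a jump and later outputs $1$. When the run needs to jump from an unrevealed position, that position is matched with conditional probability at most $u/D$. Its partner $p$ is then uniform among at least $D$ unrevealed positions of the other side. We call this a *fresh* jump.

Let $v$ be the length of the maximal block of equal letters that begins with the letter causing this jump. The value $v$ is fixed before $p$ is revealed. During the block, the run moves along the side of $p$ without jumping and outputs only $0$. If the block carries it past the end of that side, it enters the sink. Otherwise, unless the string is finished, the run is at $p+v$ and reads the other letter.

Call the jump *lucky* if $p+v$ is the end of the side or a position of that side revealed earlier. After a fresh jump that is not lucky, the run finishes, enters the sink, or makes another fresh jump. So an output $1$ after a jump requires, for some $s\ge1$, that the first $s$ jumps are fresh and that the last of them is lucky. At the $s$-th fresh jump, at most $s$ values of $p$ are lucky. The probability of a different answer is thus at most
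$$\sum_{s\ge1}\Big(\frac uD\Big)^s\frac sD\ \le\ \frac{4u}{D^2}\ \le\ \frac{64(t+1)}{r^2}.$$
Lemma 3 gives $C(\ell)=\Omega(r^2/(t+1))$, using only two inputs. We combine this with Section 6.2 and Theorem 3. For the last statement below, note that finding a shortest counterexample solves the case $\ell=\lfloor r/2\rfloor$. $\square$

**Theorem 4.** *For all $k\ge2$ and $\ell\le1.1\,r$, we have $C(\ell)=\Omega(\Phi(\ell))$. If $m$ is bounded by a fixed polynomial in $r$, then*
$$C(\ell)=\Theta(\Phi(\ell))\qquad\text{for every }\ \ell\le r+r/\log^2r.$$
*If moreover $m>r/2$, finding a shortest counterexample takes $\Theta(k^{\lfloor r/2\rfloor})$ expected output queries.*

### 6.4 The Additive Term

We finally show that a term $r\log m$ is necessary for large input sets. Let $k\ge m\ge2r$, $t=\lfloor r/3200\rfloor$ and $r\le\ell\le r+t$. We first prove a bound $\Omega(r\log r)$ by turning the harmonic distribution against the algorithm. For this bound we may assume that $r$ is large.

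**The random machine.** Let $\nu=a_1\cdots a_N$ consist of $N=r+2t$ distinct inputs. Put $L=\sum_{d=1}^{N-1}1/d$ and $\gamma=1/200$. Form a random graph on the positions, in which a pair of span $d$ is an edge with probability $\gamma/(dL)$, independently. Let $\Pi$ be the set of edges that meet no other edge, and merge the pairs of $\Pi$.

The expected number of edges is $\mu=\gamma(N-(N-1)/L)\ge\gamma N/2$. Each expected degree is at most $2\gamma$, so the expected number of edges outside $\Pi$ is at most $4\gamma\mu$. By Markov's inequality, this number reaches $\mu/4$ with probability at most $0.08$. By Chebyshev's inequality, there are fewer than $\mu/2$ edges with probability at most $4/\mu$. Hence $|\Pi|\ge\mu/4\ge2t$ with probability at least $4/5$. In that case the dimension is at most $r$.

**What a query reveals.** Since the letters are distinct, a query determines the list of jumps it needs up to its first $a_N$. Its answer depends on the machine only through whether all these pairs lie in $\Pi$. A counterexample of length at most $N-t$ omits at least $t$ letters of $\nu$, and each omitted letter is passed over by a jump. So the distinct pairs that it uses have total span at least $t$.

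To answer a query, we go through its pairs and stop at the first one outside $\Pi$. If the coin of a pair has not been tossed, we toss it and call this a *probe*. If the probe finds an edge, we also toss the coins of all pairs that meet it. This decides whether the edge lies in $\Pi$. The other pairs just tossed meet an edge, so they lie outside $\Pi$. Thus every pair used by a successful query has been probed.

A probe finds an edge with probability at most $1/2$, and otherwise it ends the query. So a query makes at most two probes in expectation. The expected span found by any probe is $d\cdot\gamma/(dL)=\gamma/L$. By Markov's inequality, $q$ queries succeed with probability at most $2q\gamma/(Lt)$. An algorithm with expected cost $C$ succeeds within $2C$ queries with probability at least $\frac45\cdot\frac12$. Hence $C(\ell)=\Omega(tL)=\Omega(r\log r)$.

**Long counterexamples.** Now let $m\ge12\ell$, $s=r-1$ and $\kappa=\lfloor(m-1)/s\rfloor$, so that $s\kappa\ge m/2$. Choose $z$ uniformly in $\{b_1,\dots,b_\kappa\}^s$. The black box uses $r$ states to check whether $z$ has occurred as a subsequence. At the first occurrence of a further input $\#$, it outputs $1$ if so, and it enters the sink in either case. All other outputs are $0$. The string $\nu=(b_1\cdots b_\kappa)^s\#$ is always a counterexample.

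Each query has at most two possible answers. For fixed coins, fewer than $2^q$ strings can therefore occur among the first $q$ queries. A string of length at most $\ell$ is a counterexample for at most $\binom\ell s$ choices of $z$. The probability of success is thus at most $2^q\binom\ell s\kappa^{-s}\le2^q(2e\ell/m)^s$. This gives $C(\ell)=\Omega(r\log(m/\ell))$. Since $\ell\le2r$, the two bounds together give $\Omega(r\log m)$. $\square$

**Theorem 5.** *If $k\ge m\ge2r$ and $r\le\ell\le r+r/3200$, then $C(\ell)=\Omega(r\log m)$. If in addition $m=O(r)$ and $\ell-r=\Omega(r)$, then $C(\ell)=\Theta(r\log r)$, and DELETE attains this bound.*

## 7 Conclusion and Perspectives

We have determined what a short counterexample costs when a long one is known. A counterexample of length linear in the number of states costs a nearly linear number of queries, however large the input set is. A shortest one costs $\Theta(k^{\lfloor r/2\rfloor})$ queries for polynomial $m$. This is about the square root of the $\Theta(k^r)$ queries needed to find a first counterexample hidden by a combination lock.

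Given a bound $n$ on the number of states, DELETE can be placed between the oracle and an unmodified learner. With $r=2n$ and $\ell=4n$, the bound of [2] for $L_M{}^+$ becomes $O(k^2n+kn^3+n^2\log n\log m)$ in expectation. This does not improve on [6, 7] for complete inference. The gain is that a failing test can be shortened at far less than the cost of inferring the machine.

Two questions remain open. First, the additive term lies between $r\log m$ and $r\log r\log m$ for large input sets. For polynomial $m$, this gap matters only when $\ell>r+r/\log^2r$. Second, our lower bounds use a one-state conjecture. A conjecture taken from an observation table already identifies $h$ states of the black box, and it would be interesting to know how much this lowers the price when $h$ is close to $n$.
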